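# Online Optimization of Difference-of-Convex Compositions with Random Losses

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how many convex subproblems are needed for online optimization of compositions of difference-of-convex functions with smooth mappings when the losses are random. Against an adversary, the time-smoothed proximal linear method of Ji, Pang and Xu attains local regret $O(T/w^2)$ with $O(w^2+Tw)$ subproblems, where $T$ is the horizon and $w$ is the window length. We show that randomness need not make this method any cheaper. On a non-convex region in dimension 17, it needs $\Omega(Tw)$ subproblems even when each loss is drawn independently from three linear functions. We then change one line of the method. The new method keeps both adversarial guarantees and needs only $O(w^2+T\sqrt w)$ subproblems in expectation on i.i.d. losses that satisfy uniform convergence at the usual rate. The bound extends to drifting distributions. Finally, no first-order method can improve the term $T\sqrt w$ by more than a factor of order $\log^2T$.

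**Keywords:** non-convex and non-smooth optimization, online optimization, warm starts, oracle complexity

## 1. Introduction

We study the computational cost of online learning when the losses and the constraint are compositions of difference-of-convex functions with smooth mappings (CDCS). Ji, Pang and Xu (2026) introduced this model. Their method averages the last $w$ losses and, starting from its previous prediction, solves convex subproblems until a proximal residual falls below $\delta/w$. On every CDCS region and against every loss sequence, it uses $O(w)$ subproblems per round in the long run. We ask:

> *How many convex subproblems does local regret $O(T/w^2)$ cost when the losses are random?*

There is a natural guess. Each inner iteration lowers the averaged loss by at least order $w^{-2}$. Up to boundary terms, the total decrease available is

$$\frac1w\sum_t\big[\ell_t(x_t)-\ell_{t-w}(x_t)\big].\tag{1}$$

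For i.i.d. losses, each bracket compares a fresh loss with a loss on which $x_t$ was trained. It looks like a generalization gap, of order $w^{-1/2}$. This suggests $O(\sqrt w)$ subproblems per round.

The guess is wrong for the existing method. Uniform convergence controls the gap of a typical loss in the window, whereas (1) involves the *oldest* one. The averaged loss carries no information about which loss is oldest, but a warm start can. The guess becomes correct once this information is removed.

### 1.1 Contributions

1. We show that a CDCS region in $\mathbb R^{17}$, satisfying the Slater condition, can make the proximal linear iteration follow a prescribed finite decision tree (Proposition 1). We use this to build a region on which the iterate records the order of arrival and anticipates departures. On i.i.d. linear losses, the method of Ji et al. then needs $\Omega(Tw/\delta^2)$ subproblems, which matches its adversarial bound (Theorem 1).

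2. We propose a *delayed warm start*: once every $w$ rounds, the inner loop starts from the prediction made $w$ rounds earlier. The adversarial guarantees are unchanged up to constants, and the expected cost on i.i.d. losses drops to $O(w^2+T\sqrt w)$ on every CDCS region (Theorem 2). Distribution drift adds a term proportional to its total variation. The learner need not know which case it faces.

3. We prove a lower bound of order $T\sqrt w/\log^2T$ for all randomized first-order learners, already for smooth i.i.d. losses on a convex region (Theorem 3).

### 1.2 Organization

Section 2 describes the model and the two warm starts. Sections 3.1 and 3.2 construct the hard region. Section 3.3 analyzes the delayed warm start, and Section 3.4 proves the general lower bound. The appendix proves one preliminary lemma.

### 1.3 Related work

**Online learning.** Hazan, Singh and Zhang (2017) introduced local regret and proved the bound $O(w^2+Tw)$ on inner iterations for smooth losses on convex sets. Ji et al. (2026) obtained the same order for CDCS problems, using convex inner approximations related to those of Pang, Razaviyayn and Alvarado (2017).

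Hallak, Mertikopoulos and Cevher (2021) treat composite losses and noisy gradient oracles. Their arXiv version states a total of $O(w^2)$ inner iterations, independent of $T$. Such a bound cannot hold for long horizons: for $\ell_t(x)=(-1)^tx$ on $[-1,1]$, large odd $w$ and $\delta<1$, the inner loop must cross the interval in every round after the window fills. Hallak (2026) removes the window and assumes a gradient-variation budget, which typically grows linearly in $T$ for i.i.d. losses.

In contrast to this literature, we use the randomness of the losses to reduce computation while keeping the regret guarantee on every sample path.

**Sources of the techniques.** The symmetry argument in Theorem 2 is a form of backwards analysis (Seidel 1993), close to the link between stability and generalization (Shalev-Shwartz et al. 2010). That deletions can destroy randomness is a classical theme in data structures (Knuth 1977). Theorem 1 uses neighborly polytopes (Gale 1963) and the principle that a compressible sequence can be bet on profitably (Kelly 1956). Its region acts like the autonomous Maxwell demon of Mandal and Jarzynski (2012). Theorem 3 uses a variant of the chain function of Carmon et al. (2020). The additional ingredient there is a selector through which sampling noise keeps activating new chains.

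## 2. Setting

We first recall the model of Ji et al. (2026) and add a sampling assumption. We then present the algorithm.

**Notation.** The $i$-th coordinate of $x$ is $x(i)$, and $\|\cdot\|$ is the Euclidean norm. The unit coordinate vectors are $e_i$, the all-ones vector is $\mathbf 1$, and $J\theta$ is the Jacobian of $\theta$. All random quantities are assumed measurable.

### 2.1 The cost functions and the feasible region

The feasible region and the loss of round $t$ are

$$\mathcal X=\{x\in\mathbb R^n:\phi(\zeta(x))\le\psi(\zeta(x))\},\qquad \ell_t=(f_t-g_t)\circ\theta_t .$$

The learner predicts $x_t\in\mathcal X$ and then observes $\ell_t$. The following assumption is in force throughout.

**Assumption 1.** The functions $f_t,g_t,\phi,\psi$ are convex and Lipschitz, with constants $L_f,L_g,L_\phi,L_\psi$, and $g_t,\psi$ are differentiable. The mapping $\zeta$ is Lipschitz and $\beta_\zeta$-smooth. On $\operatorname{conv}\mathcal X$, each $\theta_t$ is $\beta_\theta$-smooth and $\|J\theta_t\|\le L_\theta$. On $\mathcal X$, $|\ell_t|\le M$.

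We write $L=(L_f+L_g)L_\theta$ and $\rho=(L_f+L_g)\beta_\theta$. A smooth loss is represented by $f_t(u)=u$, $g_t=0$ and $\theta_t=\ell_t$. The *Slater condition* holds at a point $x$ where the constraint is active if some $d$ satisfies

$$\phi'(\zeta(x);J\zeta(x)d)<\nabla\psi(\zeta(x))^\top J\zeta(x)d .$$

In the random model, the triplet $(f_t,g_t,\theta_t)$ is determined by a sample $\xi_t\in\Xi$, and we write $\ell_t=\ell(\cdot\,;\xi_t)$. Assumption 1 holds for every value of the sample. For a law $P$ on $\Xi$, let $F_P(x)=\mathbb E_{\xi\sim P}\,\ell(x;\xi)$.

**Assumption 2.** For every law $P$ on $\Xi$, every $k\ge1$ and independent $\xi'_1,\dots,\xi'_k\sim P$,

$$\mathbb E\sup_{x\in\mathcal X}\Big|\frac1k\sum_{i=1}^k\ell(x;\xi'_i)-F_P(x)\Big|\le\frac{\sigma}{\sqrt k}.$$

This assumption concerns function values only.

**Example 1.** If $\Xi$ has $q$ elements, then $\sigma=M\sqrt q$ works, since the left side is at most $M\sum_\xi\sqrt{P(\xi)/k}$. For bounded $\mathcal X$, chaining gives $\sigma=O(M+L\sqrt n\operatorname{diam}\mathcal X)$. For Lipschitz margin losses of a bounded linear predictor with bounded features, the contraction inequality gives a dimension-free $\sigma$. See Wainwright (2019, Chapters 4 and 5). □

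### 2.2 Local regret

Let $\Phi_t=\frac1w\sum_{s=t-w+1}^t\ell_s$, where all functions with index $s\le0$ are zero. The *cushioned linearization set* at $x\in\mathcal X$ is the convex set

$$\tilde{\mathcal L}(x)=\Big\{x+d:\ \phi(\zeta(x)+J\zeta(x)d)+\tfrac{(L_\phi+L_\psi)\beta_\zeta}{2}\|d\|^2\le\psi(\zeta(x))+\nabla\psi(\zeta(x))^\top J\zeta(x)d\Big\}.$$

For $\mu>0$, let $S_t(x)$ be the point $x+d\in\tilde{\mathcal L}(x)$ that minimizes

$$\frac1w\sum_{s=t-w+1}^t\Big[f_s(\theta_s(x)+J\theta_s(x)d)-\nabla g_s(\theta_s(x))^\top J\theta_s(x)d\Big]+\frac\mu2\|d\|^2.\tag{2}$$

The proximal residual and the local regret are

$$G_t(x)=\mu\,(S_t(x)-x),\qquad \mathsf{Regret}_T=\sum_{t=1}^T\|G_t(x_t)\|^2 .$$

The next facts come from the proofs of Theorems 1 and 2 of Ji et al. A short proof is in the appendix.

**Lemma 1.** *For every $x\in\mathcal X$ and $t\ge1$:*

- *(a) $x\in\tilde{\mathcal L}(x)\subseteq\mathcal X$;*
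- *(b) $\Phi_t(S_t(x))\le\Phi_t(x)-\frac{\mu-\rho}{2\mu^2}\|G_t(x)\|^2$;*
- *(c) $\|G_t(x)-G_{t-1}(x)\|\le2L/w$, where $G_0=0$.*

### 2.3 The algorithm

> **Algorithm 1 (delayed warm start).** Input: $w\ge1$, $\delta>0$, $\mu>\rho$ and $x_0=x_1\in\mathcal X$. For $t=1,\dots,T$:
>
> 1. Predict $x_t$ and observe $\ell_t$.
> 2. Set $z_t=x_{t-w}$ if $w$ divides $t$, and $z_t=x_t$ otherwise.
> 3. Starting from $z=z_t$, repeat $z\leftarrow S_t(z)$ while $\|G_t(z)\|>\delta/w$.
> 4. Set $x_{t+1}=z$.

The method of Ji et al. always takes $z_t=x_t$. We call it the *plain warm start*. For either method, $\tau_t$ denotes the number of updates in step 3, so round $t$ solves $\tau_t+1$ convex subproblems.

Algorithm 1 amounts to two trajectories that work in alternating shifts of $w$ rounds. A trajectory that resumes work has seen none of the losses then in the window.

## 3. Analysis

We begin with the geometric result behind the hard instance. We then prove the three theorems in turn.

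### 3.1 Feasible regions that realize a decision tree

Fix $\varepsilon>0$ and a finite rooted tree. Each node $v$ has a position $p_v\in\mathbb R^3$ and at most six children. Let $\mathcal F(v)$ consist of $v$ and its children.

**Definition 1.** A vector $a\in\mathbb R^3$ *holds* $v$ if $\langle a,p_u-p_v\rangle\ge0$ for every child $u$. It *drives* $v$ to the child $u$ if $\|p_u-p_v\|>\varepsilon$ and

$$\langle a+p_u-p_v,\ p_{u'}-p_u\rangle>0\quad\text{for all }u'\in\mathcal F(v)\setminus\{u\}.\tag{3}$$

**Proposition 1.** *Let $\mathcal A\subset\mathbb R^3$ be finite, and let $\zeta$ be the identity on $\mathbb R^{17}$, with $\beta_\zeta=0$. There are convex 1-Lipschitz functions $\phi$ and $\psi$, with $\psi\in C^\infty$, and nonempty sets $U_v\subseteq\mathcal X=\{\phi\le\psi\}$ with the following properties.*

*(i) The region $\mathcal X$ is compact and lies within distance 2 of $\operatorname{conv}\{(p_v,0)\}$. The Slater condition holds wherever $\phi=\psi$.*

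*(ii) Let $a\in\mathcal A$ and $x\in U_v$, and let $x^+$ be the projection of $x-(a,0)$ onto $\tilde{\mathcal L}(x)$. If $a$ holds $v$, then $\|x^+-x\|<\varepsilon$. If $a$ drives $v$ to $u$, then $\|x^+-x\|>\varepsilon$ and $x^+\in U_u$.*

**Proof.** *Step 1: turning each family into a face.* Choose distinct reals $s_v$, and for $\eta>0$ put

$$q_v=(p_v,\ \eta s_v,\ \eta s_v^2,\dots,\eta s_v^{14}),\qquad \mathcal P=\operatorname{conv}\{q_v\},\qquad C_v=\operatorname{conv}\{q_u:u\in\mathcal F(v)\}.$$

Take $\eta$ so small that $\|q_v-(p_v,0)\|\le1$ for all $v$, and that every valid instance of (3) with $a\in\mathcal A$ remains true with $q$ and $(a,0)$ in place of $p$ and $a$. By the optimality condition for projections, the projection of $q_v-(a,0)$ onto $C_v$ is $q_v$ if $a$ holds $v$. It is $q_u$ if $a$ drives $v$ to $u$.

The polynomial $\prod_{u\in\mathcal F(v)}(s-s_u)^2$ has degree at most 14. Its coefficients give an affine function $r_v$ with $r_v(q_u)=0$ for $u\in\mathcal F(v)$ and $r_v(q_u)>0$ otherwise. Scale it so that $\|\nabla r_v\|\le1/2$. Let $r_*\in(0,1]$ be a lower bound for all the positive values $r_v(q_u)$.

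Set $\phi=\operatorname{dist}(\cdot,\mathcal P)$. Since $r_v\ge0$ on $\mathcal P$, we have $r_v\ge-\phi/2$ everywhere. Hence the sets

$$K_v(\alpha)=\{\phi+r_v\le\alpha\}$$

are compact and convex, and they decrease to $C_v$ as $\alpha\downarrow0$. As $(x,\alpha)\to(q_v,0)$, the projection of $x-(a,0)$ onto $K_v(\alpha)$ therefore tends to the projection of $q_v-(a,0)$ onto $C_v$.

*Step 2: selecting the face.* We choose one number $\alpha_j\in(0,r_*/8]$ for each depth $j$, starting with the deepest level. For $v$ of depth $j$, write $\alpha_v=\alpha_j$, and let $U_v$ be the closed ball of radius $\alpha_v/8$ about $q_v$. By Step 1, we can take $\alpha_j$ so small that the conclusions of (ii) hold at depth $j$ with $K_v(\alpha)$ in place of $\tilde{\mathcal L}(x)$, for all $\alpha\in[0,2\alpha_j]$. We also require $\alpha_j\le\alpha_{j+1}/2$.

Let $\psi_0=\max_u(\alpha_u-r_u)$. On the ball of radius $\alpha_v/4$ about $q_v$:

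- the term of $v$ is at least $7\alpha_v/8$;
- the term of its parent is at most $5\alpha_v/8$;
- every other term is at most $r_*/8-r_*+\alpha_v/8<0$.

Thus $\psi_0=\alpha_v-r_v$ on this ball. Let $\psi_1$ be the convolution of $\psi_0$ with a smooth symmetric probability density supported in the ball of radius $\alpha_0/16$. It is convex, smooth and $\frac12$-Lipschitz, and it equals $\alpha_v-r_v$ near $U_v$.

Put $\psi=\psi_1+\kappa$, with $\kappa\in(0,\alpha_0)$ chosen below. For $x\in U_v$, we have $\phi(x)\le\alpha_v/8<\psi(x)$ and $\tilde{\mathcal L}(x)=K_v(\alpha_v+\kappa)$. This proves $U_v\subseteq\mathcal X$ and (ii).

*Step 3: compactness and the Slater condition.* From $r_v\ge-\phi/2$ we get $\psi\le\phi/2+3/8$. So $\phi\le3/4$ on $\mathcal X$, which gives the first claim of (i).

By Sard's theorem, we can choose $\kappa$ so that $-\kappa$ is not a critical value of $\psi_1$ restricted to the affine hull of any face of $\mathcal P$. Here the value at a vertex counts as critical. Suppose $\phi(x)=\psi(x)$.

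If $x\notin\mathcal P$, the unit vector $d$ toward the nearest point of $\mathcal P$ satisfies $\phi'(x;d)=-1<\nabla\psi(x)^\top d$. If $x\in\mathcal P$, then $\psi_1(x)=-\kappa$, and $x$ lies in the relative interior of a face. Some direction $d$ along that face satisfies $\nabla\psi(x)^\top d>0=\phi'(x;d)$. □

### 3.2 Lower bound for the plain warm start

In this section, $\xi_1,\xi_2,\dots$ are independent and uniform on $\{1,2,3\}$, and

$$\ell_t(x)=x(\xi_t),\qquad\mu=1.$$

**Theorem 1.** *There are absolute constants $c>0$ and $w_0$ with the following property. For every $w\ge w_0$ and $0<\delta\le10^{-6}$, there are a region $\mathcal X\subseteq[-107,107]^{17}$ as in Proposition 1 and a point $x_1\in\mathcal X$ such that, with probability at least $1/2$, the plain warm start satisfies*

$$\sum_{t=1}^T\tau_t\ \ge\ \frac{Tw}{2500\,\delta^2}\qquad\text{for all }155w\le T\le e^{cw}.$$

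By Example 1, this instance satisfies Assumptions 1 and 2 with absolute constants.

The iterate reacts only to changes in $\Phi_t$. Call a round $t>w$ a *swap* if $\xi_t\ne\xi_{t-w}$, and call $(\xi_{t-w},\xi_t)$ its *record*. The other rounds are invisible, so the iterate cannot simply count off $w$ rounds. However, there are six possible records, while the stream supplies only $\frac32\log3<\log6$ units of entropy per swap. The records must therefore be partly predictable.

For a finite word $\omega$ of records, let $\mathbb Q(\omega)$ be the probability that the record sequence begins with $\omega$. Let $\pi^\omega\in\mathbb R^3$ be the conditional law of the departing symbol in the next record. If $\mathbb Q(\omega)=0$, take $\pi^\omega=\mathbf 1/3$. By symmetry, $\pi^\emptyset=\mathbf 1/3$ as well.

Cut the record sequence into *epochs* of $K=100w$ records. In an epoch with records $(i_k,j_k)_{k\le K}$, let $\pi_k$ be the forecast $\pi^\omega$ for the word $\omega$ formed by its first $k-1$ records. The duration of an epoch is counted from the end of the previous epoch, or from round $w$ for the first. Call an epoch *good* if it lasts at most $154w$ rounds and

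$$\sum_{k=1}^K\big[\pi_k(i_k)-\pi_k(j_k)\big]\ge\frac K{40}.\tag{4}$$

**Lemma 2.** *Each epoch is good with probability at least $1-2e^{-c_1w}$, for an absolute constant $c_1>0$.*

**Proof.** Rounds are swaps independently with probability $2/3$. Since $\frac23\cdot154>100$, Hoeffding's inequality shows that the duration $R$ exceeds $154w$ with probability at most $e^{-c_1w}$.

Given the time of the $k$-th swap and all earlier samples, $j_k$ is uniform on the two symbols other than $i_k$. Hence the variables $\pi_k(j_k)-\frac12(1-\pi_k(i_k))$ are martingale differences bounded by $1/2$. By Azuma's inequality, their sum exceeds $K/50$ with probability at most $e^{-c_1w}$, after decreasing $c_1$ if needed.

Suppose neither event occurs, and let $\omega$ be the word of the epoch. Consider the string formed by the window at the start of the epoch, followed by the $R$ arrivals. A fresh stream that begins with this string produces $\omega$. The chain rule therefore gives

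$$\prod_{k=1}^K\frac{\pi_k(i_k)}2=\mathbb Q(\omega)\ge3^{-(w+R)}\ge3^{-1.55K}.$$

By the arithmetic–geometric mean inequality, $\frac1K\sum_k\pi_k(i_k)\ge2\cdot3^{-1.55}>0.364$. The left side of (4) is thus at least $K(\frac32\cdot0.364-\frac12-\frac1{50})=0.026K$. □

We now build a tree that converts the gain in (4) into inner iterations.

**Proof of Theorem 1.** Let $N_t\in\mathbb Z^3$ count the symbols in the window. Then $S_t(x)$ is the projection of $x-(N_t/w,0)$ onto $\tilde{\mathcal L}(x)$. The increment $N_t-N_{t-1}$ equals $e_{\xi_t}$ for $t\le w$. Afterwards it equals $e_j-e_i$ at a swap with record $(i,j)$, and zero otherwise.

Set $\varepsilon=\delta/w$ and $h=2\varepsilon$. Some nodes of the tree are called *stations*. A station is labeled by a finite history of nonzero increments, whose sum $N$ is its *count*. The root is the station with empty history, at position $0$.

*Step 1: leaving a station.* Let $v$ be a station with count $N$. Put $\nu=N/\langle N,\mathbf 1\rangle$, or $\nu=0$ if $N=0$. The *admissible* increments $\Delta$ at $v$ are:

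- the vectors $e_j$ with $\nu(j)\le0.9$, if $\langle N,\mathbf 1\rangle<w$;
- the vectors $e_j-e_i$ with $i\ne j$ and $N(i)\ge1$, if $\langle N,\mathbf 1\rangle=w$.

For each of them, give $v$ a child, called a *gate*, at position $p_v+hd_\Delta$, where

$$d_\Delta=\langle\nu,\Delta\rangle\mathbf 1-\Delta .$$

Direct calculation gives $\langle N,d_\Delta\rangle=0$ and $2/3\le\|d_\Delta\|^2\le5$. In particular, $N/w$ holds $v$, and $h\|d_\Delta\|>\varepsilon$.

Let $d'$ be either zero or $d_{\Delta'}$ for another admissible $\Delta'$. In the first case of the list, $\langle\Delta,d_\Delta\rangle\le-0.1$ and $\langle\Delta,d'\rangle\ge0$. In the second, $\langle\Delta,d_\Delta\rangle=-2$ and $\langle\Delta,d'\rangle\ge-1$. In both cases,

$$\Big\langle\frac{N+\Delta}w+hd_\Delta,\ h(d'-d_\Delta)\Big\rangle\ge\frac hw\,(0.1-20\delta)>0 .$$

So $(N+\Delta)/w$ drives $v$ to the gate of $\Delta$.

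*Step 2: placing the stations.* For the first $w$ increments, the gate is itself the next station. After these increments, a branch has reached a position $o$ with $\|o\|\le\sqrt5\,wh<1$.

Consider a later station on this branch, with count $N$, whose history contains $k$ records of the current epoch, $0\le k<K$. Let $\pi=\pi_{k+1}$. Define its balance and its position by

$$B=\sum_{l\le k}\Big[\pi_l(i_l)-\pi_l(j_l)-\frac1{40}\Big],\qquad p=o-\pi+\frac{\langle N,\pi\rangle+B}{w}\,\mathbf 1 .$$

Then $\langle N,p-o\rangle=B$, and $p=o$ when $k=0$. Since $|B|\le102.5w$, we have $\|p\|_\infty\le104.5$.

Suppose the next record is $(i,j)$. Put $N'=N+e_j-e_i$ and $B'=B+\pi(i)-\pi(j)-\frac1{40}$. Then

$$\langle N',p-o\rangle=B'+\tfrac1{40}.$$

If this record ends the epoch and $B'<0$, leave its gate as a leaf. Otherwise let $p'$ be the position of the next station. Within an epoch, $\langle N',p'-o\rangle=B'$. At the end of an epoch, $p'=o$ and $B'\ge0$. In either case,

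$$\langle N',p-p'\rangle\ge\tfrac1{40}.\tag{5}$$

*Step 3: joining a gate to the next station.* Let $\hat p=p+hd_\Delta$ be the position of the gate. Since $\langle N',d_\Delta\rangle=-2$, (5) gives $\langle N',\hat p-p'\rangle\ge1/50$. Also $\|\hat p-p'\|\le400$.

Choose an even integer $m$ between $w/(800\delta^2)$ and $w/(500\delta^2)$. Choose a unit vector $e\in\mathbb R^3$ orthogonal to both $N'$ and $p'-\hat p$. Join the gate to the station by a path of $m$ edges with displacements

$$y_l=\frac{p'-\hat p}m+(-1)^lhe,\qquad l=1,\dots,m .$$

Each has length at least $h>\varepsilon$. Moreover,

$$-\frac{\langle N',y_l\rangle}w\ge\frac1{50mw}\ge10\varepsilon^2,\qquad \|y_l\|^2\le\big(4+(320000\,\delta)^2\big)\varepsilon^2<5\varepsilon^2 .$$

These inequalities give (3) for a node with one child. Hence $N'/w$ drives the gate, and each interior node of the path, to its child.

*Step 4: counting iterations.* Put $c=c_1/2$, and stop the construction after $\lceil e^{cw}\rceil$ epochs. The tree is finite, and all positions lie in $[-105,105]^3$. Apply Proposition 1 with $\mathcal A=\frac1w\{0,\dots,w\}^3$, and take $x_1\in U_{\rm root}$.

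The first $w$ increments are admissible if $\xi_1\ne\xi_2$ and no symbol has frequency above $0.9$ in a prefix of length $s\ge11$. Shorter prefixes of length at least two have frequencies at most $0.9$ automatically. By Hoeffding's inequality, the failure probability is at most

$$\tfrac13+3\sum_{s\ge11}e^{-0.64s}<0.35 .$$

By Lemma 2, for large $w$ the first $\lceil e^{cw}\rceil$ epochs are all good with probability at least $0.9$. So both events occur with probability at least $1/2$.

On this event, Proposition 1(ii) and induction show that $x_{t+1}\in U_v$ throughout these epochs, where $v$ is the station of the history up to round $t$. Indeed, a zero increment leaves the iterate in place. A nonzero increment drives it to the next station, where the loop stops. Goodness ensures that no gate on the way is a leaf.

Every swap therefore costs more than $m\ge w/(800\delta^2)$ iterations. For $155w\le T\le e^{cw}$, at least $\lfloor(T-w)/(154w)\rfloor\ge T/(310w)$ epochs are complete by round $T$. Each contains $100w$ swaps, which gives the bound. □

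### 3.3 Guarantees for the delayed warm start

Write $\Gamma=2\mu^2/\big((\mu-\rho)\delta^2\big)$.

**Theorem 2.** *Algorithm 1 has the following guarantees.*

*(i) For every loss sequence,*

$$\mathsf{Regret}_T\le\frac{(\delta+2L)^2\,T}{w^2},\qquad\sum_{t=1}^T\tau_t\le\Gamma\,(6Mw^2+4MTw).$$

*(ii) Suppose Assumption 2 holds and the samples $\xi_t\sim P_t$ are independent. Let $V_T=\sum_{t<T}\operatorname{TV}(P_t,P_{t+1})$, where $\operatorname{TV}$ is the total variation distance. Then*

$$\mathbb E\sum_{t=1}^T\tau_t\le\Gamma\,\Big(6M(1+2V_T)\,w^2+4\sigma\,T\sqrt w\Big).$$

**Proof of Part (i).** By Lemma 1(a) and (b), the iterates are feasible, each inner loop terminates, and

$$\sum_t\tau_t\le\Gamma w^2\mathcal D,\qquad\mathcal D=\sum_{t=1}^T\big[\Phi_t(z_t)-\Phi_t(x_{t+1})\big].\tag{6}$$

The stopping rule and Lemma 1(c) give $\|G_t(x_t)\|\le(\delta+2L)/w$. This proves the regret bound.

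Regroup $\mathcal D$ by prediction. For $t\ge1$, the point $x_t$ contributes $-\Phi_{t-1}(x_t)$. It also contributes $\Phi_t(x_t)$ if $w\nmid t$, or $\Phi_{t+w}(x_t)$ if $w\mid t$, provided that round is at most $T$.

At most three terms are unpaired: those of $x_0$, of $x_{T+1}$ and of the last multiple of $w$ up to $T$. The pairs with $t<w$ total at most $M$, and the pair with $t=w$ is at most $2M$. Hence

$$\mathcal D\le6M+\frac1w\sum_{\substack{w<t\le T\\ w\nmid t}}(\ell_t-\ell_{t-w})(x_t)+\sum_{\substack{2w\le t\le T-w\\ w\mid t}}(\Phi_{t+w}-\Phi_{t-1})(x_t).\tag{7}$$

Each of the last two terms is at most $2MT/w$. Substituting in (6) completes the proof. □

**Proof of Part (ii).** We bound the expectations of the two sums in (7), using a coupling to handle drift.

*A coupling.* For an interval $I$ of rounds, let $v$ be the sum of $\operatorname{TV}(P_s,P_{s+1})$ over consecutive rounds in $I$. The bounds (8) and (9) below are trivial when $v\ge1$, so assume $v<1$. The minimum of the measures $P_s$, $s\in I$, has mass at least $1-v$. Hence $P_s=(1-v)P+vP_s'$ for a common law $P$ and some laws $P'_s$. We may thus generate each $\xi_s$, $s\in I$, by an independent coin toss. With probability $1-v$ the index is *clean* and $\xi_s\sim P$. In the i.i.d. case every index is clean.

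*The first sum.* Fix $t>w$ with $w\nmid t$, and take $I=[t-w,t]$. Let $b$ be the last multiple of $w$ before $t$. Put

$$A=\{t-w,\dots,b\},\qquad k=|A|=w+1-(t-b).$$

The key observation is that **$x_t$ is a symmetric function of $(\xi_s)_{s\in A}$.** Indeed, $x_t$ is determined by $x_{b-w}$ and the mappings $S_b,\dots,S_{t-1}$. The point $x_{b-w}$ was computed before any sample in $A$ arrived. Each of the mappings depends on these samples only through the sum in (2), which contains all of them.

Condition on the coins, and let $k'$ be the number of clean indices in $A$. Suppose $t-w$ and $t$ are both clean. Since $x_t$ does not depend on $\xi_t$, we have $\mathbb E\,\ell_t(x_t)=\mathbb E\,F_P(x_t)$. By symmetry, $\mathbb E\,\ell_s(x_t)$ is the same for all clean $s\in A$. Assumption 2 then gives

$$\mathbb E\,(\ell_t-\ell_{t-w})(x_t)=\mathbb E\Big[F_P(x_t)-\frac1{k'}\sum_{s\in A\text{ clean}}\ell_s(x_t)\Big]\le\frac\sigma{\sqrt{k'}} .$$

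Now average over the coins. They are exchangeable, so

$$\mathbb E\big[\mathbb I\{t-w\text{ clean}\}/\sqrt{k'}\big]=\frac{\mathbb E\sqrt{k'}}{k}\le\frac1{\sqrt k}.$$

One of the indices $t-w$ and $t$ fails to be clean with probability at most $2v$. Therefore

$$\mathbb E\,(\ell_t-\ell_{t-w})(x_t)\le\frac\sigma{\sqrt k}+4Mv.\tag{8}$$

Between consecutive multiples of $w$, the number $k$ runs through $w,\dots,2$, and $\sum_{k\le w}k^{-1/2}\le2\sqrt w$. Each pair of consecutive rounds lies in at most $w$ of the intervals $I$. So the first sum in (7), with its factor $1/w$, has expectation at most $2\sigma T/w^{3/2}+4MV_T$.

*The second sum.* Take $I=[t-w,t+w]$. Separating the clean indices from the others gives $\mathbb E\sup_{\mathcal X}|\Phi_s-F_P|\le\sigma/\sqrt w+2Mv$ for $s\in\{t-1,t+w\}$. Hence

$$\mathbb E\,(\Phi_{t+w}-\Phi_{t-1})(x_t)\le\frac{2\sigma}{\sqrt w}+4Mv.\tag{9}$$

Each pair of consecutive rounds lies in at most two of these intervals. So the second sum has expectation at most $2\sigma T/w^{3/2}+8MV_T$.

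Altogether, $\mathbb E\mathcal D\le6M+12MV_T+4\sigma T/w^{3/2}$, and (6) gives the claim. □

**Remark 1.** On the instance of Theorem 1, for large $w$ and $w^{3/2}\le T\le e^{cw}$, the delayed warm start saves a factor of order $\sqrt w$ in expectation. Theorem 2 needs no constraint qualification. It also covers the smooth setting of Hazan et al. (2017), where (2) is a projected gradient step.

### 3.4 Lower bound for all first-order learners

A *first-order learner* knows $\mathcal X$, may randomize, and learns about the losses only through queries. A query is a point $x\in\mathcal X$. The answer consists of the values and gradients at $x$ of all losses that have arrived. For smooth losses, one subproblem (2) costs one query. Let $Q$ be the total number of queries.

**Theorem 3.** *Let $T\ge2w$, $d=\lceil2\log_2T\rceil+4$, $w\ge64d^2$, $\mu\ge1$ and $0<\sigma\le1$. Let $0<\epsilon\le\sigma/(72d^2\sqrt w)$. There is a finite collection of instances with smooth i.i.d. losses on a common compact convex region, with the following properties.*

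*(i) Each instance satisfies Assumption 1 with absolute constants, and Assumption 2 with the given $\sigma$.*

*(ii) Every first-order learner with $\mathbb E\,\mathsf{Regret}_T\le T\epsilon^2$ on all the instances satisfies, on one of them,*

$$\mathbb E\,Q\ge\frac{c\,\sigma\,T}{d^2\,w^{3/2}\,\epsilon^2},$$

*where $c>0$ is an absolute constant.*

For $\sigma=1$ and $\epsilon$ of order $1/w$, this is $\Omega(T\sqrt w/\log^2T)$. It matches Theorem 2 up to the logarithmic factor whenever $w^{3/2}\le T\le\exp(c'w^{1/4})$, for a small constant $c'>0$.

**Proof.** *Step 1: the instances.* Let $\chi(u)=3u^2-2u^3$ on $[0,1]$, extended by $0$ on the left and $1$ on the right. Set

$$\gamma=\frac{\sigma}{8d^2\sqrt w},\qquad\lambda=9\epsilon\le\gamma,\qquad D=\Big\lfloor\frac{\gamma}{6\lambda^2}\Big\rfloor\ge\frac\gamma{12\lambda^2}.$$

With the convention $u(0)=1$, define on $\mathbb R^D$ the chain

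$$H(u)=-\sum_{i=1}^D\chi\big(2u(i-1)-1\big)\,\chi\Big(\frac{u(i)+1}3\Big).$$

Then $|H|\le D$ and $-4\le\partial_iH\le0$. Its Hessian exists almost everywhere and is tridiagonal with uniformly bounded entries. We use two further properties.

- **(H1)** If $u\ge0$ and $u(D)<1$, the first $i$ with $u(i)<1$ satisfies $\partial_iH(u)\le-4/9$. This holds because $\chi'\ge4/3$ on $[1/3,2/3]$.
- **(H2)** If $u(i)\le1/2$ for all $i\ge k$, the terms of $H$ with index above $k$ vanish at $u$, together with their gradients.

Let $m$ be a large integer, fixed in Step 4. The variable is $x=(z,y)$, where $z\in\mathbb R^d$ and $y$ has coordinates indexed by $\{\pm1\}^d\times\{1,\dots,D\}\times\{1,\dots,m\}$. Put

$$\mathcal X=[-1,1]^d\times\{y\ge0:\|y\|\le R\},\qquad R=32\lambda\sqrt D .$$

Describe $\mathcal X$ by a convex 1-Lipschitz $\phi$, with $\psi=0$ and $\zeta$ the identity. Then $\tilde{\mathcal L}(x)=\mathcal X$.

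An instance is a choice of hidden indices $\iota(b,i)\in\{1,\dots,m\}$, for $b\in\{\pm1\}^d$ and $i\le D$. Write $y^b(i)=y(b,i,\iota(b,i))$. For $\xi$ uniform on $\{\pm1\}^d$, let

$$\ell(x;\xi)=-\frac\sigma d\langle\xi,z\rangle+\lambda^2\sum_bW_b(z)\,H(y^b/\lambda),\qquad W_b(z)=\prod_{k=1}^d\chi\big(2b(k)z(k)\big).$$

The function $W_b$ and its gradient vanish outside the open orthant of $b$. So at most one $b$ contributes at any point. Also $|\partial_kW_b|\le3$.

The second term of $\ell$ is bounded by $\lambda^2D$, and its gradient by $3\sqrt d\lambda^2D+4\lambda\sqrt D$. Its gradient is locally Lipschitz, and its three Hessian blocks have norms $O(d\lambda^2D)$, $O(\lambda\sqrt{dD})$ and $O(1)$. Since $d\lambda^2D\le1$, Assumption 1 holds with absolute constants. Only the linear term is random, and each coordinate of $\xi$ has variance at most one under any law. This gives Assumption 2.

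*Step 2: the noise selects a chain.* Let $\bar\xi_t$ be the mean of the samples in the window. Call a round $t\ge w$ *decisive* if $|\bar\xi_t(k)|\ge1/(8d\sqrt w)$ for all $k$. Its *label* is $b=\operatorname{sign}\bar\xi_t$. We claim that in such a round, for every $x\in\mathcal X$,

$$y^b(D)<\lambda\quad\Longrightarrow\quad\|G_t(x)\|\ge\lambda/4.\tag{10}$$

For every $k$, we have $b(k)\,\partial_{z(k)}\Phi_t\le-\gamma+3\lambda^2D\le-\gamma/2$. If $b(k)z(k)<1/2$ for some $k$, that coordinate of $G_t(x)$ has magnitude at least $\min\{\gamma,\mu\}/2\ge\lambda/4$.

Otherwise $W_b(z)=1$. The vector $a=-\nabla_y\Phi_t(x)$ is nonnegative, and $\|a\|\le R/8$. The $y$-part of $S_t(x)$ is therefore $\kappa(y+a/\mu)$, for some $\kappa\le1$ with $1/\kappa\le1+1/(8\mu)$. By (H1), some coordinate $j$ has $y(j)<\lambda$ and $a(j)\ge4\lambda/9$. That coordinate of $G_t(x)$ equals

$$\kappa a(j)-\mu(1-\kappa)y(j)\ge\kappa\Big(a(j)-\frac{y(j)}8\Big)\ge\frac89\Big(\frac49-\frac18\Big)\lambda>\frac\lambda4 .$$

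This proves (10).

*Step 3: labels keep changing.* A sum of $w$ independent signs has atoms spaced two apart, each of mass at most $w^{-1/2}$. So each round $t\ge w$ is decisive with probability at least

$$1-d\Big(\frac1{8d}+\frac1{\sqrt w}\Big)\ge\frac34 .$$

Two rounds at distance at least $w$ have independent windows. They are decisive with the same label with probability at most $2^{-d}$. Thus, outside an event of probability at most $T^22^{-d}\le1/16$, each label occurs in at most $w$ decisive rounds.

*Step 4: each chain costs $D$ queries.* Draw the hidden indices independently and uniformly, and let $Q_0=\lfloor DT/(16w)\rfloor$.

Consider a modified oracle with counters $k_b$, initially zero. When a query has $z$ in the open orthant of $b$, the oracle replaces $k_b$ by $\min\{k_b+1,D\}$ and discloses $\iota(b,k_b)$. It then answers with $H$ truncated to its first $k_b$ terms. Other queries receive the true answer, which does not involve $\iota$. We halt this run if the learner attempts more than $Q_0$ queries.

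In the modified run, the undisclosed indices remain uniform given the past. Call a query or prediction *lucky* if, when it is submitted, $y^b(i)>\lambda/2$ for some pair $(b,i)$ whose index is undisclosed. A feasible $y$ has at most $4096D$ coordinates above $\lambda/2$. So a lucky point occurs with probability at most $4096D(Q_0+T)/m$. Choose $m$ to make this at most $1/16$. When no point is lucky, (H2) shows that the modified run agrees with the true run until it halts.

*Step 5: conclusion.* Suppose $\mathbb E\,Q\le DT/(256w)$ on every instance. Then $\mathbb P(Q>Q_0)\le1/16$. Exclude this event and the exceptional events of Steps 3 and 4. Their total probability is at most $3/16$.

On the remaining event, at most $Q_0/D$ counters reach $D$. Their labels account for at most $wQ_0/D\le T/16$ decisive rounds. In every other decisive round, the prediction has $y^b(D)\le\lambda/2$, and (10) applies. Averaging over the instances,

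$$\mathbb E\,\mathsf{Regret}_T\ge\frac{\lambda^2}{16}\Big[\Big(\frac34-\frac3{16}\Big)\frac T2-\frac T{16}\Big]=\frac{567}{512}\,T\epsilon^2 .$$

This contradicts the regret hypothesis. Hence $\mathbb E\,Q>DT/(256w)$ on some instance, and $D\ge\gamma/(12\lambda^2)$ gives the stated bound. □

## 4. Concluding remarks

For i.i.d. losses with uniform convergence at rate $w^{-1/2}$, local regret $O(T/w^2)$ costs about $\sqrt w$ convex subproblems per round in the worst case. The plain warm start can need order $w$, and a delayed warm start removes this loss.

Two questions remain open. The region in Theorem 1 depends on $w$ and $\delta$, consists of very many thin pieces, and is analyzed in exact arithmetic. We do not know whether regions with bounded curvature and a uniform Slater margin can behave in the same way. Theorem 3 uses a large dimension and loses a factor $\log^2T$, and we do not know whether a learner that stores old solutions can gain such a factor.

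## Appendix A. Omitted proofs

### A.1 Proof of Lemma 1

Let $(f,g,\theta)$ be a loss triplet, and let $x,x+d\in\mathcal X$. Smoothness gives $\|\theta(x+d)-\theta(x)-J\theta(x)d\|\le\beta_\theta\|d\|^2/2$. Lipschitz continuity of $f$ and convexity of $g$ then give

$$(f-g)(\theta(x+d))\le f(\theta(x)+J\theta(x)d)-g(\theta(x))-\nabla g(\theta(x))^\top J\theta(x)d+\frac\rho2\|d\|^2.\tag{11}$$

The same inequality holds for $(\phi,\psi,\zeta)$ and all $d$, with $(L_\phi+L_\psi)\beta_\zeta$ in place of $\rho$. It shows that $\tilde{\mathcal L}(x)\subseteq\mathcal X$. Taking $d=0$ in the definition of $\tilde{\mathcal L}(x)$ shows that $x\in\tilde{\mathcal L}(x)$. This proves (a).

For (b), average (11) over the window, and compare the minimum of (2) with its value at $d=0$.

For (c), the objectives (2) of rounds $t$ and $t-1$ are $\mu$-strongly convex on the same convex set. Their difference is $(2L/w)$-Lipschitz. Adding the two strong convexity inequalities at the minimizers gives

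$$\mu\|S_t(x)-S_{t-1}(x)\|^2\le\frac{2L}w\,\|S_t(x)-S_{t-1}(x)\|,$$

which proves (c). □
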